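\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\A}{\mathcal{A}}

\title{Rigidity of worst-case couplings\\ for spectral risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint distributions which maximize a spectral risk measure of an output $b(x,y)$ when the laws of $x,y\in\R^n$ are prescribed. Maximizers are known to be deterministic under a twist condition and a restrictive sign condition on $b$. We prove that for a generic smooth output, with neither condition, the part of any maximizer which is weighted by the risk measure lies on countably many graphs. This holds simultaneously for all spectral risk measures and all compactly supported marginals, provided the first is absolutely continuous. An explicit Poisson bracket gives a test for a particular output. For analytic non-degenerate outputs and absolutely continuous marginals we obtain an exact characterization: the conclusion can fail if and only if, locally, an increasing strictly convex function of $b$ touches a sum $u(x)+v(y)$ from below along a manifold of dimension $n+1$ which projects submersively onto both factors. When $n=1$, these exceptional outputs are locally concave functions of sums. For all others the dimension of maximizers is at most $3/2$, although fractal maximizers occur as soon as the sign condition is reversed at one point. The generic result extends to vector valued outputs and to additional variables of small total dimension.
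\end{abstract}
\tableofcontents

\section{Introduction}

A loss often depends on several groups of risk factors, each of which has been modelled separately. In counterparty credit risk, for instance, it depends on a vector $x$ of market variables and a vector $y$ of credit variables. The laws of $x$ and $y$ may be well calibrated while almost nothing is known about their dependence. One then looks for the coupling which makes a risk measure of the output $b(x,y)$ as large as possible, and asks what this coupling looks like.

For spectral risk measures, Ghossoub, Hall and Saunders \cite{GHS} developed duality and stability for this problem. Ennaji, M\'erigot, Nenna and Pass \cite{EMNP} showed that it is an optimal transport problem with one extra marginal, the law of a scalar weight $a$, and with surplus $a\,b(x,y)$. They obtained deterministic solutions for twisted, non-degenerate outputs satisfying
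\begin{equation}\label{eq:sign}
Q:=D_yb\cdot[D^2_{xy}b]^{-1}D_xb>0 .
\end{equation}
Without \eqref{eq:sign}, they deduced from the work of Pass \cite{Pass} that the support has dimension at most $n+1$. This dimension governs the convergence rate of the particle method of Cances, M\'erigot and Nenna \cite{CMN}. Condition \eqref{eq:sign} is restrictive: for $b=-|x-y|^2$ it fails everywhere, and $Q<0$ is stable under perturbation. For the Expected Shortfall one can instead use partial transport \cite{CM,Fig}, but that theory does not apply when the weight takes a continuum of values. Moameni and Pass \cite{MP} gave conditions for multi-marginal plans to lie on countably many graphs; their differential condition is again a signature condition, and reduces to \eqref{eq:sign} when $n=1$. To our knowledge, it has remained open whether the extra dimension allowed by $Q<0$ is typical or exceptional.

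The main purpose of this paper is to settle this question at the level of conditional distributions. For a generic smooth output, in every dimension, the conditional law of $y$ given $x$ in a worst case is purely atomic wherever the weight is positive (Theorem \ref{thm:generic}). The generic set does not depend on the marginals or on the risk measure. The relevant invariant is the Poisson bracket $K$ of $b$ and $Q$ for the symplectic form of Kim and McCann \cite{KM}: it suffices that $K$ does not vanish to infinite order in a certain direction at any point where $Q<0$ (Theorem \ref{thm:criterion}). No finite bound on the number of atoms is possible (Proposition \ref{prop:many}).

For analytic outputs we determine the exceptions exactly (Theorem \ref{thm:dichotomy}). If a single worst-case coupling with absolutely continuous marginals fails to lie on countably many graphs, however rough the data, then there is one which is spread over an analytic manifold of dimension $n+1$. The two standard outputs $x\cdot y$ and $-|x-y|^2$ are of this kind. Adding $\epsilon|x|^2$ to either, which has no effect on ordinary optimal transport, removes all such solutions (Example \ref{ex:quadratic}).

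The proofs rest on the following observation. Each weight used at $x$ imposes a Hamilton--Jacobi equation on the same Kantorovich potential. For almost every $x$, only countably many of these equations can hold without also holding to first order. Equations which hold to first order must satisfy the classical compatibility condition that their Hamiltonians Poisson commute, because the Hessian of the potential is symmetric.

When $n=1$, $K$ is a multiple of the Blaschke curvature of the web defined by $x$, $y$ and $b$ \cite{BB}. Our dichotomy then parallels the theorem of Elekes and R\'onyai \cite{ER}; for the role of this curvature in related estimates, see Christ \cite{Christ} and Raz and Zahl \cite{RZ}. We show that the supremum of the packing dimensions of worst cases is $1$, or $2$, or lies in $[4/3,3/2]$, according to the behaviour of $Q$ and $K$ (Theorem \ref{thm:line}). We do not determine the exact value in the last case. Fractal optimal plans were found earlier for the repulsive harmonic cost \cite{DGN}, where they are one choice among many; ours are unique optimizers. We also obtain a criterion for general three marginal problems on the line (Corollary \ref{cor:contact}).

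The paper is organized as follows. Section \ref{sec:prelim} formulates the problem. Section \ref{sec:graphs} proves the bracket criterion, and Section \ref{sec:analytic} the dichotomy. Section \ref{sec:line} treats one dimensional variables. Section \ref{sec:generic} proves the generic theorem, including its extension to multidimensional risks and further variables.

\section{Preliminaries and problem formulation}\label{sec:prelim}

\paragraph{Assumptions and notation}
All marginals are compactly supported probability measures on open subsets $U_i$ of Euclidean spaces, and all outputs and surpluses are $C^\infty$. We write $\Gamma(\mu_0,\dots,\mu_d)$ for the set of couplings. The variables $x=x_1$ and $y=x_2$ lie in $\R^n$. A \emph{graph over $x$} is the graph of a Borel map from $U_1$ to the remaining variables. Countable sets may be finite.

By the Lusin--Novikov theorem \cite[Theorem 18.10]{Kechris}, a Borel set with countable sections is covered by countably many Borel graphs. Hence a measure with absolutely continuous $x$-marginal lies on countably many graphs over $x$ if it is concentrated on a Borel set whose section over Lebesgue almost every $x$ is countable.

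\paragraph{Multi-marginal optimal transport}
Let $\pi$ maximize $\int s\,\dd\pi$ over $\Gamma(\mu_0,\dots,\mu_d)$. Multiply $s$ by a cutoff equal to one near the product of the supports. Duality on large balls \cite{Survey} provides $s$-conjugate potentials $u_i$ with
\begin{equation}\label{eq:dual}
\sum_iu_i(x_i)\ge s(x_0,\dots,x_d),\qquad\text{with equality on }\spt\pi .
\end{equation}
Each $u_i$ is a supremum of functions with uniformly bounded Hessians, so $u_i+\frac C2|\cdot|^2$ is convex for some $C$. We use three standard consequences.
\begin{itemize}
\item[(P1)] On $\spt\pi$ we have $D_{x_i}s\in\partial u_i(x_i)$.
\item[(P2)] On $\spt\pi$, the pair $(x_i,D_{x_i}s)$ is a Lipschitz function of $\tau_i=D_{x_i}s+(C+1)x_i$. This is Minty's parametrization of a monotone set, as used in \cite{MPW}.
\item[(P3)] On a Borel set $\A_i$ of full Lebesgue measure, $u_i$ has a second order Taylor expansion with symmetric Hessian, and every $p'\in\partial u_i(x_i+h)$ satisfies $p'=Du_i(x_i)+D^2u_i(x_i)h+o(|h|)$ \cite[Theorem 14.25]{Villani}.
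\end{itemize}
Conversely, if continuous functions on the supports of the marginals satisfy \eqref{eq:dual}, then $\pi$ is optimal, and every optimizer is concentrated on the set where equality holds.

\paragraph{Worst-case couplings}
A spectral function is a bounded, non-negative, non-decreasing function $\alpha$ on $[0,1]$ with integral one. It defines the risk measure $\mathcal R_\alpha(\mu)=\int_0^1F_\mu^{-1}(m)\alpha(m)\,\dd m$, where $F_\mu^{-1}$ is the quantile function. A \emph{worst-case coupling} is a solution of
\[
\max_{\gamma\in\Gamma(\mu_1,\mu_2)}\mathcal R_\alpha(b_\#\gamma).
\]

\begin{theorem}[{\cite[Lemma 17 and Theorem 18]{EMNP}}]\label{thm:lift}
Let $\mu_0=\alpha_\#\Leb_{[0,1]}$. The worst-case couplings are exactly the $(x,y)$-marginals of the optimal plans $\pi\in\Gamma(\mu_0,\mu_1,\mu_2)$ for $s(a,x,y)=a\,b(x,y)$.
\end{theorem}

The \emph{active part} of $\gamma$ is the $(x,y)$-marginal of $\pi|_{\{a>0\}}$, and its \emph{active support} is the projection of $\spt\pi\cap\{a>0\}$, a $\sigma$-compact set. Our statements hold for every choice of $\pi$. If $\alpha>0$ on $(0,1]$, the active part is all of $\gamma$. Nothing can be said about the remainder, which may be recoupled freely.

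In examples we construct $\pi$ first, with $a$-marginal compactly supported in $(0,\infty)$. Multiplying $a$ by a positive constant preserves optimality, so we may normalize its mean to one and let $\alpha$ be its quantile function.

\section{Solutions concentrated on countably many graphs}\label{sec:graphs}

We begin with a general surplus $s(\theta,x,y)$, where $\theta\in\R^m$, $1\le m\le n$, collects all variables other than $x$ and $y$. Let $\pi$ be optimal and write $u=u_1$. A point $z=(\theta,x,y)\in\spt\pi$ with $x\in\A_1$ is \emph{regular} if the $(n+m)\times2n$ matrix
\begin{equation}\label{eq:matrix}
\mathcal M=\begin{pmatrix}D^2_{xx}s-D^2u(x)&D^2_{xy}s\\ D^2_{\theta x}s&D^2_{\theta y}s\end{pmatrix}
\end{equation}
has rank $n+m$, and \emph{singular} otherwise.

\begin{lemma}\label{lem:regular}
The regular points are covered by countably many Lipschitz images of $\R^n$. Over Lebesgue almost every $x$ there are only countably many regular points.
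\end{lemma}

\begin{proof}
By (P2), $(\theta,D_\theta s)$ is a Lipschitz function on $\spt\pi$ of $\tau=D_\theta s+(C+1)\theta\in\R^m$. Let $z$ be regular and let $z'\in\spt\pi$ tend to $z$. Expanding $D_xs$ and $D_\theta s$ at $z$ and using (P1) and (P3), we find
\[
|\mathcal M(x'-x,y'-y)|\le C'|\tau'-\tau|+o(|z'-z|).
\]
The kernel of $\mathcal M$ has dimension $n-m$, so some coordinate projection $P:\R^{2n}\to\R^{n-m}$ is injective on it. Put $\Theta_P(z)=(\tau,P(x,y))\in\R^n$. For some integer $j$ we then have
\[
|z'-z|\le j\,|\Theta_P(z')-\Theta_P(z)|\quad\text{whenever }z'\in\spt\pi,\ |z'-z|\le1/j.
\]
Sort the regular points according to $(P,j)$, and cut each class into finitely many pieces of diameter at most $1/j$. On each piece $\Theta_P$ has a Lipschitz inverse, which extends to a Lipschitz map on $\R^n$. Its $x$-component is a Lipschitz map from $\R^n$ to $\R^n$. By the area formula, almost every $x$ has countably many preimages under it.
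\end{proof}

To deal with singular points we return to $s=a\,b(x,y)$. Let $M=D^2_{xy}b$ be the Jacobian matrix of $y\mapsto D_xb$, and let $\Omega=\{\det M\ne0\}$. We call $b$ \emph{non-degenerate} if $\Omega=U_1\times U_2$.

\begin{definition}
For functions on $\Omega$, put $\langle f,g\rangle=D_yf\cdot M^{-1}D_xg$ and
\[
Q=\langle b,b\rangle,\qquad K=\langle b,Q\rangle-\langle Q,b\rangle,\qquad Lf=\langle f,b\rangle .
\]
A point of $\Omega$ is \emph{flat} if $Q<0$ and $L^jK=0$ there for every $j\ge0$.
\end{definition}

Cover $(0,\infty)\times\Omega$ by countably many open sets $O$, which we call \emph{charts}, each mapped diffeomorphically by $(a,x,y)\mapsto(a,x,p=aD_xb)$ onto the product of an interval $J$ and an open set $W\subset\R^{2n}$. Write the inverse as $y=Y(a,x,p)$, so that
\[
D_pY=(aM)^{-1},\qquad D_xY=-M^{-1}D^2_{xx}b,\qquad\partial_aY=-(aM)^{-1}D_xb.
\]
For a function $f(x,y)$ let $\tilde f=f(x,Y)$. With the Poisson bracket $\{F,G\}=D_pF\cdot D_xG-D_xF\cdot D_pG$, the chain rule gives
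\begin{equation}\label{eq:chain}
\partial_a\tilde f=-\frac1a\,\widetilde{Lf},\qquad\{\tilde f,\tilde g\}=\frac1a\big(\langle f,g\rangle-\langle g,f\rangle\big)(x,Y);
\end{equation}
the terms containing $D^2_{xx}b$ cancel by symmetry. In particular, the Hamiltonians $H_a(x,p)=b(x,Y(a,x,p))$ satisfy
\begin{equation}\label{eq:H}
\partial_aH_a=-\tilde Q/a,\qquad\{H_a,\partial_aH_a\}=-\tilde K/a^2 .
\end{equation}

For $x\in\A_1$ put $w(x)=(x,Du(x))$ and $\Lambda_x=\{(\xi,D^2u(x)\xi):\xi\in\R^n\}$. Since $D^2u(x)$ is symmetric,
\begin{equation}\label{eq:commute}
\dd F|_{\Lambda_x}=\dd G|_{\Lambda_x}=0\text{ at }w(x)\quad\Longrightarrow\quad\{F,G\}(w(x))=0 .
\end{equation}
By (P1), a point of $O\cap\spt\pi$ over $x$ has $y=Y(a,w(x))$, and so is determined by $a$. The kernel of the first $n$ rows of \eqref{eq:matrix} corresponds to $\Lambda_x$ in the chart, and the last row corresponds to $\dd H_a$. The point is therefore singular exactly when
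\begin{equation}\label{eq:singular}
\dd H_a|_{\Lambda_x}=0\quad\text{at }w(x).
\end{equation}

\begin{lemma}\label{lem:flat}
Let $x\in\A_1$ and $p=Du(x)\ne0$. Suppose that a singular point $(a,x,y)$ in a chart is the limit of other singular points $(a_k,x,y_k)$. Then $(x,y)$ is flat.
\end{lemma}

\begin{proof}
The smooth function $a'\mapsto\dd H_{a'}|_{\Lambda_x}$ vanishes along $a_k\to a$, with $a_k\ne a$. All its derivatives therefore vanish at $a$. By \eqref{eq:commute}, $\{\partial_a^iH_a,\partial_a^jH_a\}(w(x))=0$ for all $i,j$. By \eqref{eq:H} and the Leibniz rule, $\tilde K(\cdot,w(x))$ vanishes to infinite order at $a$. Thus $L^jK(x,y)=0$ for all $j$, by \eqref{eq:chain}.

It remains to show that $Q(x,y)<0$. Put $t=a_k-a$. Apply \eqref{eq:dual} at $(a,x+h,y_k)$ and $(a_k,x-h,y)$, and subtract the equalities at $(a,x,y)$ and $(a_k,x,y_k)$. As $D_xb(x,y)=p/a$ and $D_xb(x,y_k)=p/a_k$, we obtain
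\begin{multline*}
u(x+h)+u(x-h)-2u(x)\\ \ge-t\big(b(x,y_k)-b(x,y)\big)+\Big(\frac a{a_k}-\frac{a_k}a\Big)p\cdot h-O(|h|^2).
\end{multline*}
The left side is $O(|h|^2)$, and $b(x,y_k)-b(x,y)=-tQ/a+o(t)$. Take $h=-\lambda tp$, divide by $t^2$ and let $k\to\infty$. This gives $Q+2\lambda|p|^2\le C'\lambda^2$ with $C'$ independent of $\lambda$. A small $\lambda>0$ yields $Q<0$.
\end{proof}

\begin{theorem}\label{thm:criterion}
Let $\mu_1$ be absolutely continuous, and let $\alpha$ and $\mu_2$ be arbitrary. The active part of any worst-case coupling, restricted to the non-flat points of $\Omega$, lies on countably many graphs over $x$. In particular, the whole active part does so if $b$ is non-degenerate and $K\ne0$ wherever $Q<0$.
\end{theorem}

\begin{proof}
Fix $x\in\A_1$ over which there are countably many regular points; by Lemma \ref{lem:regular}, almost every $x$ qualifies. We show that only countably many non-flat points $(x,y)\in\Omega$ belong to the active support.

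If $Du(x)=0$, they satisfy $D_xb(x,y)=0$ and are isolated, because $M$ is invertible. Suppose that $Du(x)\ne0$ and that there are uncountably many. Then some chart contains uncountably many singular points $(a,x,y)$ with $(x,y)$ not flat. An uncountable subset of a Euclidean space contains one of its accumulation points, and this contradicts Lemma \ref{lem:flat}.
\end{proof}

\begin{remark}
Since $\alpha$ is arbitrary, the theorem also applies to risk measures $\max_\alpha(\mathcal R_\alpha-c(\alpha))$ for which the maximum is attained. A maximizer of such a measure is a worst-case coupling for the corresponding $\alpha$.
\end{remark}

The number of graphs cannot be bounded once $Q$ takes a negative value.

\begin{proposition}\label{prop:many}
Suppose that $Q(\bar x,\bar y)<0$ at a point of $\Omega$. For every $r$ there are absolutely continuous marginals and a positive spectral function whose worst-case coupling is unique and does not lie on fewer than $r$ graphs over $x$.
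\end{proposition}

\begin{proof}
Work in a chart at $(1,\bar x,\bar y)$ and let $\bar p=D_xb(\bar x,\bar y)$. A primitive $\psi$ of $a\mapsto H_a(\bar x,\bar p)$ is strictly convex near $1$, by \eqref{eq:H}. Let $u(x)=\bar p\cdot x+C|x-\bar x|^2$, with $C$ so large that $u-ab(\cdot,y)$ is uniformly convex near $\bar x$ for all $(a,y)$ near $(1,\bar y)$. Choose distinct $a_1,\dots,a_r$ near $1$. The maps $T_j(x)=Y(a_j,x,Du(x))$ are local diffeomorphisms at $\bar x$, and $b(\bar x,T_j(\bar x))=\psi'(a_j)$. On a small closed ball $B$ about $\bar x$ they are therefore injective with disjoint images. Define
\[
v(T_j(x))=a_jb(x,T_j(x))-u(x)-\psi(a_j),\qquad x\in B.
\]
For $x'\in B$ and $y=T_j(x)$, consider $\psi(a_i)+u(x')+v(y)-a_ib(x',y)$. If $i=j$, it is non-negative by convexity and vanishes only at $x'=x$. If $i\ne j$ and $B$ is small, it is close to $\psi(a_i)-\psi(a_j)-(a_i-a_j)\psi'(a_j)>0$. With $\mu_1$ uniform on $B$, the plan $\frac1r\sum_j(a_j,\mathrm{id},T_j)_\#\mu_1$ is thus optimal. It is unique because the equality set is a graph over $y$.
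\end{proof}

\section{A dichotomy for analytic output functions}\label{sec:analytic}

We now identify the outputs for which the conclusion of Theorem \ref{thm:criterion} fails. Analytic always means real analytic.

\begin{definition}\label{def:integrable}
An output $b$ is \emph{exceptional} if there are open sets $V_i\subset U_i$, analytic functions $\bar u,\bar v,\phi$ with $\phi'>0$ and $\phi''>0$, and a non-empty analytic submanifold $S\subset V_1\times V_2$ of dimension $n+1$, whose projections to both factors are submersions, such that
\[
\phi(b(x,y))\le\bar u(x)+\bar v(y)\quad\text{on }V_1\times V_2,\qquad\text{with equality on }S.
\]
\end{definition}

The difficulty is that optimality gives information about a merely semiconvex potential, on a set which may have empty interior. The following lemma replaces that potential by an analytic one.

\begin{lemma}\label{lem:replace}
Let $\mathcal H$ be a family of analytic functions on an open set $W\subset\R^{2n}$. Let $\Sigma\subset\A_1$ be a Borel set of positive measure such that $w(x)\in W$ and $\dd h|_{\Lambda_x}=0$ at $w(x)$, for all $x\in\Sigma$ and $h\in\mathcal H$. Then there are $\bar x\in\Sigma$ and an analytic function $\bar u$ near $\bar x$, with the same gradient and Hessian as $u$ at $\bar x$, such that every $h\in\mathcal H$ is constant on the graph of $D\bar u$.
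\end{lemma}

\begin{proof}
Among the analytic submanifolds $N\subset W$ for which $\Sigma_N=\{x\in\Sigma:w(x)\in N\}$ has positive measure, choose one of least dimension. After restricting it, we may assume that $N$ is connected and is the zero set, in an open subset of $W$, of analytic functions $h_1,\dots,h_r$ with independent differentials. The case $r=0$ is allowed.

The zeros of a non-zero analytic function on $N$ are covered by countably many analytic hypersurfaces of $N$: at each zero, some partial derivative vanishes and has non-zero differential. Minimality therefore gives the following property.
\begin{itemize}
\item[$(*)$] An analytic function on $N$ which vanishes at $w(x)$ for a subset of $\Sigma_N$ of positive measure vanishes identically.
\end{itemize}

Add functions $h_{r+1},\dots,h_q\in\mathcal H$, with $q$ as large as possible subject to $\dd h_1,\dots,\dd h_q$ being independent at some point of $N$. Let $x\in\Sigma_N$ be a density point. Differentiating $h_i(w(\cdot))=0$ along $\Sigma_N$, using (P3), gives $\dd h_i|_{\Lambda_x}=0$ for $i\le r$. For $i>r$ this holds by assumption. By \eqref{eq:commute} and $(*)$,
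\begin{equation}\label{eq:involution}
\{h_i,h_j\}=0\quad\text{on }N,\qquad1\le i,j\le q.
\end{equation}
Applying $(*)$ to a minor, we can choose a density point $\bar x\in\Sigma_N$ such that the $q$ differentials are independent at $\bar w=w(\bar x)$.

Let $Z\subset N$ be a small connected piece, containing $\bar w$, of the common level set of $h_1,\dots,h_q$. By maximality of $q$, the differential of any $h\in\mathcal H$ is a combination of the $\dd h_i$ at each point of $Z$. Hence $h$ is constant on $Z$. Moreover $Z$ is coisotropic by \eqref{eq:involution}, and $T_{\bar w}Z$ contains the Lagrangian plane $\Lambda_{\bar x}$.

We finish by symplectic reduction, using the analytic Frobenius and Darboux theorems. Near $\bar w$, the leaves of the characteristic foliation of $Z$ form an analytic symplectic manifold. The plane $\Lambda_{\bar x}$ contains the tangent space to the leaf, which is the symplectic orthogonal of $T_{\bar w}Z$, and it projects to a Lagrangian plane in the quotient. In Darboux coordinates, take the affine Lagrangian submanifold tangent to that plane. Its preimage is an analytic Lagrangian submanifold contained in $Z$, with tangent space $\Lambda_{\bar x}$ at $\bar w$. It is therefore locally the graph of a gradient $D\bar u$, and $\bar u$ has the required properties.
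\end{proof}

\begin{theorem}\label{thm:dichotomy}
For an analytic, non-degenerate output $b$, the following are equivalent.
\begin{itemize}
\item[(i)] For some spectral function and some absolutely continuous $\mu_1,\mu_2$, the active part of a worst-case coupling does not lie on countably many graphs over $x$.
\item[(ii)] $b$ is exceptional.
\item[(iii)] For some positive spectral function, there is a worst-case coupling with a smooth density on an analytic submanifold of dimension $n+1$ whose two projections are submersions.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (ii). Let $\gamma$ be a probability measure with a smooth, compactly supported density on $S$, and let $\pi=(\phi'\circ b,x,y)_\#\gamma$. With $\phi^*$ the Legendre transform,
\[
ab\le\phi^*(a)+\phi(b)\le\phi^*(a)+\bar u(x)+\bar v(y),
\]
and equality holds on $\spt\pi$. Thus $\pi$ is optimal, which proves (iii). By Fubini's theorem, a coupling as in (iii) has absolutely continuous marginals and gives no mass to any graph over $x$. So (iii) implies (i).

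Assume (i). The active part is concentrated on the intersection of the active support with $\A_1\times\A_2$. The set of $x$ over which this intersection is uncountable is therefore not null. Take such an $x$, outside the null set of Lemma \ref{lem:regular}. As in the proof of Theorem \ref{thm:criterion}, $Du(x)\ne0$, and some chart contains a singular point $(a,x,y)$ with $y\in\A_2$ which is a limit of other singular points over $x$. By analyticity, \eqref{eq:singular} holds for every weight in the interval $J$ of the chart. By Lemma \ref{lem:flat}, $Q(x,y)<0$.

Put $B=D^2u(x)-aD^2_{xx}b(x,y)$. The function $u_1+u_2-ab$ has a local minimum at $(x,y)$, so its Hessian
\[
\begin{pmatrix}B&-aM\\-aM^T&*\end{pmatrix}
\]
is positive semi-definite. If $\xi\cdot B\xi=0$, then $(\xi,0)$ lies in its kernel, whence $M^T\xi=0$ and $\xi=0$. Thus $B>0$.

For each chart, let $\Sigma$ consist of the $x\in\A_1$ such that $w(x)\in W$, \eqref{eq:singular} holds for all $a\in J$, and for some $a\in J$ we have both $Q<0$ and $B>0$ at $y=Y(a,w(x))$. This set is Borel, since rational $a$ suffice in both conditions. We have shown that it has positive measure for some chart. Apply Lemma \ref{lem:replace} to the family $\{H_a\}_{a\in J}$. We obtain $\bar x\in\Sigma$ and an analytic $\bar u$ with
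\begin{equation}\label{eq:HJ}
H_a(x,D\bar u(x))=\psi'(a)\qquad\text{for all }a\in J\text{ and all }x\text{ near }\bar x,
\end{equation}
where $\psi$ is a primitive of $a\mapsto H_a(w(\bar x))$. Choose $\bar a$ and $\bar y=Y(\bar a,w(\bar x))$ with $Q<0$ and $B>0$. By \eqref{eq:H}, $\psi''(\bar a)>0$.

For $(a,y)$ near $(\bar a,\bar y)$, the function $ab(\cdot,y)-\bar u$ is strictly concave on a fixed ball about $\bar x$. By the implicit function theorem it has a critical point $\chi(a,y)$ there, which depends analytically on $(a,y)$. Since $aD_xb(\chi,y)=D\bar u(\chi)$, equation \eqref{eq:HJ} says that $b(\chi,y)=\psi'(a)$. It follows that
\[
\bar v(y):=ab(\chi,y)-\bar u(\chi)-\psi(a)
\]
has zero derivative in $a$. Hence $ab(x,y)-\psi(a)\le\bar u(x)+\bar v(y)$, with equality when $x=\chi(a,y)$.

Let $\phi$ be the Legendre transform of $\psi$ near $\bar a$. It is analytic, and $\phi',\phi''>0$. Choosing $a=\phi'(b(x,y))$ gives $\phi(b)\le\bar u+\bar v$ near $(\bar x,\bar y)$, with equality on $S=\{(\chi(a,y),y)\}$. At $(\bar a,\bar y)$ we have $\partial_a\chi=B^{-1}D_xb\ne0$, and $D_y\chi=\bar aB^{-1}M$ is invertible. A small piece of $S$ is thus a submanifold of dimension $n+1$ whose projections are submersions. This proves (ii).
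\end{proof}

\begin{example}\label{ex:quadratic}
Let $b=x\cdot y+\frac{\kappa_1}2|x|^2+\frac{\kappa_2}2|y|^2$ on $\R^n\times\R^n$. Then
\begin{gather*}
Q=(x+\kappa_2y)\cdot(y+\kappa_1x),\qquad K=(1-\kappa_1\kappa_2)(\kappa_1|x|^2-\kappa_2|y|^2),\\
L^2K-LK=-2\kappa_2(1-\kappa_1\kappa_2)|y+\kappa_1x|^2 .
\end{gather*}
There are therefore no flat points, and Theorem \ref{thm:criterion} applies to the whole active part, unless $b=x\cdot y$ or $b=-\frac1{2c}|y-cx|^2$ with $c>0$. Both of these are exceptional. For the first, on the set where $x_i>0>y_i$ for all coordinates, the inequality of arithmetic and geometric means gives
\[
-\log(-x\cdot y)\le-\log n-\frac1n\sum_i\log x_i-\frac1n\sum_i\log|y_i|,
\]
with equality when all products $x_iy_i$ agree. For the second, $-|y-cx|\le e\cdot(cx-y)$ for a unit vector $e$, with equality when $y-cx\in(0,\infty)e$.
\end{example}

\section{One-dimensional assets}\label{sec:line}

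In this section $n=1$, and subscripts on $b$, $g$ and $s$ denote partial derivatives. Where $b_xb_yb_{xy}\ne0$, a direct calculation gives
\begin{equation}\label{eq:web}
Q=\frac{b_xb_y}{b_{xy}},\qquad K=\frac{b_yQ_x-b_xQ_y}{b_{xy}}=-\frac{Q^2}{b_{xy}}\,g_{xy},\qquad g:=\log\Big|\frac{b_x}{b_y}\Big| .
\end{equation}
The expression $g_{xy}$ is the classical web curvature \cite{BB}. Before turning to dimensions, we note that the argument of Section \ref{sec:graphs} applies to any three marginal problem on the line.

\begin{corollary}\label{cor:contact}
Let $s(x_0,x_1,x_2)$ have non-vanishing mixed second derivatives, and suppose that $\omega\wedge\dd\omega\ne0$ everywhere, where
\[
\omega=\frac{\dd x_0}{s_{12}}+\frac{\dd x_1}{s_{02}}+\frac{\dd x_2}{s_{01}} .
\]
If $\mu_1$ is absolutely continuous, every optimal plan lies on countably many graphs over $x_1$.
\end{corollary}

\begin{proof}
Use the charts $(a,x,p)=(x_0,x_1,s_1)$ and put $H_a=s_0$. Singular points are again described by \eqref{eq:singular}. We have
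\[
\beta:=\partial_xH_a\,\dd x+\partial_pH_a\,\dd p=s_{01}s_{02}\,\omega,\qquad\beta\wedge\dd\beta=\{H_a,\partial_aH_a\}\,\dd a\wedge\dd x\wedge\dd p,
\]
so the bracket does not vanish. By the first step in the proof of Lemma \ref{lem:flat}, the singular points over any $x\in\A_1$ are isolated. Lemma \ref{lem:regular} completes the proof.
\end{proof}

The upper bound on the dimension is an instance of the usual Cauchy--Schwarz argument for incidences between points and curves.

\begin{lemma}\label{lem:cover}
Let $I$ be a compact rectangle on which $b_xb_yb_{xy}K\ne0$, let $a_0>0$, and let $\pi$ be optimal for $s=ab$. The projection of $\spt\pi\cap([a_0,\infty)\times I)$ to $I$ is covered by $O(\delta^{-3/2}|\log\delta|^{1/2})$ discs of radius $\delta$, as $\delta\to0$.
\end{lemma}

\begin{proof}
On this part of the support put $\rho_1=\log|ab_x|$ and $\rho_2=\log|ab_y|$, so that $\rho_1-\rho_2=g(x,y)$. By (P2), $(x,\rho_1)$ and $\tau_1$ are Lipschitz functions of each other, and so are $(y,\rho_2)$ and $\tau_2$. Cover the ranges of $\tau_1$ and $\tau_2$ by $O(1/\delta)$ consecutive intervals of length $\delta$. Call $(i,j)$ occupied if some point has $\tau_1$ in the $i$th interval and $\tau_2$ in the $j$th. It suffices to count occupied pairs.

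Fix $i,i'$ with $r=|i-i'|$, and representative values $(x,\rho_1)$ and $(x',\rho_1')$ for them. If $(i,j)$ and $(i',j)$ are occupied and $(y,\rho_2)$ represents $j$, then
\[
\rho_1-\rho_1'=g(x,y)-g(x',y)+O(\delta).
\]
Thus $|\rho_1-\rho_1'|=O(|x-x'|+\delta)$, and so $|x-x'|\ge cr\delta$ once $r$ exceeds a constant. Since $g_{xy}\ne0$ on $I$, the displayed equation confines $y$ to an interval of length $O(1/r)$. The same then holds for $\rho_2=\rho_1-g(x,y)+O(\delta)$, and hence for $\tau_2$. For every $r$, there are therefore $O(\delta^{-1}/(1+r))$ possible $j$.

If $n_j$ is the number of occupied pairs with second index $j$, summation over $i,i'$ gives $\sum_jn_j^2=O(\delta^{-2}|\log\delta|)$. The Cauchy--Schwarz inequality gives the result.
\end{proof}

\subsection{Fractal worst-case couplings}

\begin{proposition}\label{prop:fractal}
Suppose that $Q<0$ at a point of $\Omega$, and let $\eta>0$. There is a worst-case coupling whose support has Hausdorff dimension at least $6/5-\eta$, and one whose support has packing dimension at least $4/3-\eta$. In both cases the spectral function is positive, and the coupling is the unique maximizer and lies on one graph.
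\end{proposition}

\begin{proof}
Write $z=(z_0,z_1,z_2)=(a,x,y)$ and $s=ab$. Near a point $z^*$ with $a=1$ and $Q<0$ we have $s_{01}s_{02}s_{12}<0$. There are thus smooth non-vanishing functions $\lambda_i$ with $s_{ij}=-\lambda_i\lambda_j$ for $i\ne j$. Put
\[
P_i^z(t)=s_i(z)(t-z_i)+\tfrac12(s_{ii}+\lambda_i^2)(z)(t-z_i)^2 .
\]
Taylor's formula gives
\begin{equation}\label{eq:taylor}
s(z)+\sum_iP_i^z(\bar z_i)-s(\bar z)=\frac12\Big(\sum_i\lambda_i(z)(\bar z_i-z_i)\Big)^2+O(|\bar z-z|^3).
\end{equation}

\emph{Step 1: a set of words.} By Behrend's theorem \cite{Behrend}, there are sets $\mathcal B\subset\{1,\dots,N\}$ of size $N^{1-o(1)}$ without non-trivial three term arithmetic progressions. Fix a large $N$ and put $\varrho=1/(20N)$. Choose disjoint increasing sequences of positive integers $f_k$ and $g_k$ with
\begin{equation}\label{eq:schedule}
f_k<g_k\le\tfrac32f_k+5 .
\end{equation}
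A \emph{word} is a sequence $w=(w^l)_{l\ge1}$ in $\mathbb Z^3$ of the form
\[
w^{f_k}=m_k(1,1,-2)+m_k'(1,-2,1),\qquad w^{g_k}=m_k(1,1,-2),
\]
with $m_k,m_k'\in\mathcal B$ and $w^l=0$ at all other positions. The entries of each $w^l$ sum to zero and have modulus at most $2N$.

Take three words $w[0],w[1],w[2]$, not all equal, and put $e_j=\sum_iw[i]_i^j$. The first position at which they disagree is some $l=f_k$. If $e_{g_k}=0$, the three values of $m_k$ form a progression and so coincide. If also $e_{f_k}=0$, the three values of $m'_k$ coincide, which is impossible. The first non-zero $e_j$ therefore has $l\le j\le g_k$. Since $|e_j|\le6N$,
\begin{equation}\label{eq:detect}
\Big|\sum_{j\ge l}\varrho^je_j\Big|\ge\tfrac12\varrho^{3l/2+5}.
\end{equation}

\emph{Step 2: points and potentials.} Given $\epsilon>0$ and a word $w$, define a polygonal path by
\[
z^1=z^*,\qquad z_i^{l+1}=z_i^l+\epsilon\varrho^lw_i^l/\lambda_i(z^l).
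\]
For small $\epsilon$ it stays near $z^*$ and has a limit $z(w)$. Let $c_i^l$ be $s(z^*)/3$ plus the integral of $s_i\,\dd z_i$ along the path up to $z^l$, and let $c_i(w)=\lim_lc_i^l$. Then $\sum_ic_i^l=s(z^l)$ and $\sum_ic_i(w)=s(z(w))$.

Put $R=\epsilon\varrho^l$. Implicit constants below may depend on $N$ and $b$, but not on $\epsilon$, $l$ or the words. The path after $z^l$ has length $O(R)$, so
\begin{equation}\label{eq:linear}
\lambda_i(z^l)(z_i(w)-z_i^l)=\epsilon\sum_{j\ge l}\varrho^jw_i^j+O(R^2).
\end{equation}
Since the entries of each $w^j$ sum to zero, every point $\zeta$ on this part of the path likewise satisfies $\sum_i\lambda_i(z^l)(\zeta_i-z_i^l)=O(R^2)$. Using $s_{ij}=-\lambda_i\lambda_j$, we deduce that $s_i(\zeta)=(P_i^{z^l})'(\zeta_i)+O(R^2)$. Integration gives
\begin{equation}\label{eq:values}
c_i(w)=c_i^l+P_i^{z^l}(z_i(w))+O(R^3).
\end{equation}

\emph{Step 3: optimality.} The three words of Step 1 share $z^l$ and the $c_i^l$. Put $\bar z_i=z_i(w[i])$. By \eqref{eq:taylor}, \eqref{eq:linear} and \eqref{eq:values},
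\[
\sum_ic_i(w[i])-s(\bar z)=\frac12\Big(\epsilon\sum_{j\ge l}\varrho^je_j\Big)^2+O(\epsilon^3\varrho^{3l}).
\]
By \eqref{eq:detect}, this is strictly positive when $\epsilon$ is small, uniformly in the choice of words.

Each map $w\mapsto z_i(w)$ is consequently injective. Indeed, if $w\ne w'$ and $z_0(w)=z_0(w')$, the triples $(w',w,w)$ and $(w,w',w')$ would give both $c_0(w')>c_0(w)$ and $c_0(w)>c_0(w')$; the other coordinates are treated in the same way. The space of words is compact, so $u_i(z_i(w))=c_i(w)$ defines continuous functions on compact sets. They satisfy $\sum_iu_i\ge s$, with equality exactly on $E=\{z(w)\}$. As $E$ is a graph over each coordinate, any probability measure with support $E$ is the unique optimizer for its marginals.

\emph{Step 4: dimension.} By \eqref{eq:linear}, if two words first differ at $l$, the distance between the corresponding points $(x,y)$ is comparable to $\epsilon\varrho^l$. Let $F(l)=\#\{k:f_k\le l\}$ and $\beta=\log|\mathcal B|/\log(20N)$, so that $\beta\to1$ as $N\to\infty$. There are $|\mathcal B|^{2F(l)}$ initial segments of length $l$, all of equal mass for the uniform product measure on words. Covering by these cylinders and applying the mass distribution principles \cite{Falconer}, we find that the projection of $E$ has Hausdorff dimension $2\beta\liminf F(l)/l$ and packing dimension $2\beta\limsup F(l)/l$.

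First let $f_k$ enumerate the positive integers congruent to $1,2,3$ modulo $5$, and let $g_k$ enumerate the others. Then \eqref{eq:schedule} holds and $F(l)/l\to3/5$. Next let $f_k$ and $g_k$ enumerate the first and second halves, respectively, of the blocks $[2^j,2^{j+1})$, $j\ge1$. Again \eqref{eq:schedule} holds, and $\limsup F(l)/l=2/3$.
\end{proof}

These results classify the analytic outputs of two real variables. Let $\mathfrak d(b)$ be the supremum of the packing dimensions of active supports, over all marginals and spectral functions.

\begin{theorem}\label{thm:line}
Let $b$ be analytic on a product of open intervals, with $b_{xy}\ne0$.
\begin{itemize}
\item[(a)] If $Q\ge0$ everywhere, then $\mathfrak d(b)=1$.
\item[(b)] If $Q<0$ somewhere and $K\not\equiv0$, then $4/3\le\mathfrak d(b)\le3/2$.
\item[(c)] If $Q<0$ somewhere and $K\equiv0$, then $\mathfrak d(b)=2$. Near any point with $Q<0$ we have $b=h(\bar u(x)+\bar v(y))$ with $h'>0>h''$.
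\end{itemize}
The output is exceptional exactly in case (c).
\end{theorem}

\begin{proof}
Packing dimension is stable under countable unions and is at most the upper box dimension. The zero set of a non-zero analytic function is covered by countably many curves, and $Q\not\equiv0$ because $b_{xy}\ne0$. Where $a>0$ and $Q>0$, the support lies locally on a Lipschitz curve \cite{Pass}, \cite[Section 5]{EMNP}. This gives the upper bound in (a), and uniform marginals give the lower bound. Part (b) follows from Lemma \ref{lem:cover} and Proposition \ref{prop:fractal}.

In case (c), \eqref{eq:web} shows that $Q=q(b)$ near any point with $Q<0$. Solve $\phi''=-\phi'/q$ with $\phi'>0$. Then $(\phi\circ b)_{xy}=b_{xy}(\phi'+\phi''Q)=0$, so $\phi(b)=\bar u+\bar v$ locally. Hence $b$ is exceptional, and $\mathfrak d(b)=2$ by Theorem \ref{thm:dichotomy}. Conversely, if $b$ is exceptional, then $S$ is open and the same identity gives $Q=-(\phi'/\phi'')(b)<0$ on it. Thus $K$ vanishes on $S$, and therefore everywhere.
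\end{proof}

\begin{remark}
Proposition \ref{prop:fractal} does not provide absolutely continuous marginals. We leave open whether, for such marginals, the graphs in Theorem \ref{thm:criterion} can always be taken to be Lipschitz.
\end{remark}

\section{Generic outputs and multidimensional measures of risk}\label{sec:generic}

We now allow an output $b:U_1\times\dots\times U_d\to\R^k$. As before $x,y\in\R^n$, and the remaining variables $z=(x_3,\dots,x_d)$ have total dimension $\ell\ge0$. Given a compactly supported probability measure $\nu$ on $\R^k$, consider the maximal correlation risk measure
\[
\mathcal R_\nu(\mu)=\max_{\sigma\in\Gamma(\nu,\mu)}\int a\cdot t\,\dd\sigma(a,t).
\]
Spectral risk measures are included, with $k=1$. The maximizers of $\mathcal R_\nu(b_\#\gamma)$ are the marginals of the optimal plans in $\Gamma(\nu,\mu_1,\dots,\mu_d)$ for $s=a\cdot b$ \cite[Section 7]{EMNP}. The active part now corresponds to $a\ne0$.

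\begin{theorem}\label{thm:generic}
Assume either that $d=2$ and $k=1$, with $n$ arbitrary, or that $2(k+\ell)\le n$. There is a residual set of outputs, in the Whitney $C^\infty$ topology, with the following property. For every $\nu$ and all marginals with $\mu_1$ absolutely continuous, the active part of every maximizer lies on countably many graphs over $x$.
\end{theorem}

\begin{proof}
Put $m=k+\ell$ and suppose first that $2m\le n$. We apply Lemma \ref{lem:regular} with $\theta=(a,z)$, and show that for generic $b$ the singular points over any $x\in\A_1$ take only finitely many values of $(y,z)$.

Write $p=Du(x)$ and $A=D^2u(x)$. At a singular point the rows of \eqref{eq:matrix} are dependent, so for some non-zero $(\xi,\zeta,\lambda)\in\R^n\times\R^\ell\times\R^k$,
\begin{equation}\label{eq:jets}
a\cdot D_xb=p,\qquad D_{(x,y)}\big(\xi\cdot D_xs+\zeta\cdot D_zs+\lambda\cdot b\big)=(A\xi,0).
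\end{equation}
Fix $a\ne0$, $p$ and $A$, and regard these as $3n$ affine equations for the $2$-jet of $b$ at a point.

If $(\xi,\zeta)\ne0$, the equations are independent: the first $n$ involve only first derivatives, and the symmetric matrix $a\cdot D^2b$ can send $(\xi,0,\zeta)$ to any vector. They are also independent if $(\xi,\zeta)=0$ and $\lambda$ is not parallel to $a$. The vector $(\xi,\zeta,\lambda)$ matters only up to scale, so these two cases contribute a set of jets of codimension at least $3n-(n+m-1)$. In the remaining case, \eqref{eq:jets} includes the $2n$ independent equations $a\cdot D_{(x,y)}b=0$. The jets for which \eqref{eq:jets} has a non-zero solution thus form a semialgebraic set of codimension at least $2n-m+1$.

Consider $r$-tuples of $2$-jets at distinct points. Let $Z$ consist of those whose base points share the same $x$, and for which \eqref{eq:jets} is solvable at each point with a common pair $(p,A)$, $A$ symmetric, and with weights $a_1,\dots,a_r\ne0$. These conditions are semialgebraic, and the codimension of $Z$ is at least
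\begin{multline*}
(r-1)n+r(2n-m+1)-rk-n-\frac{n(n+1)}2\\=r(2n+\ell)+r(n-2m+1)-\frac{n(n+5)}2 .
\end{multline*}
For $r=1+n(n+5)/2$, this exceeds the dimension $r(2n+\ell)$ of the space of base points. Decompose $Z$ into finitely many manifolds. By the multijet transversality theorem \cite[Chapter II, Theorem 4.13]{GG}, the multijet of a generic $b$ is transverse to each of them, and therefore misses $Z$. For such $b$, whatever the marginals, the singular points over $x$ with $a\ne0$ take at most $n(n+5)/2$ values of $(y,z)$. Together with Lemma \ref{lem:regular}, this proves the claim.

Only the case $n=k=1$, $d=2$ remains. Here $L=(b_x/b_{xy})\partial_y$, so by \eqref{eq:web} a flat point satisfies $g_{xy}=g_{xyy}=g_{xyyy}=0$. These conditions define a submanifold of codimension three among the jets with $b_xb_y\ne0$, since they can be solved successively for $b_{xxy}$, $b_{xxyy}$ and $b_{xxyyy}$. The conditions $b_{xy}=b_{xyy}=b_{xyyy}=0$ also have codimension three. By Thom's transversality theorem \cite[Chapter II, Theorem 4.9]{GG}, a generic function of two variables satisfies neither set of conditions at any point. It then has no flat points, and the complement of $\Omega$ has discrete sections over every $x$. Theorem \ref{thm:criterion} completes the proof.
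\end{proof}

\end{document}
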